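# A deterministic compressed sensing matrix that is nearly optimal for every symmetric class

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $1\le n\le N/2$ we construct, in time polynomial in $N$, a single $n\times N$ matrix of zeros and ones that is optimal up to a power of $\log N$ on every symmetric class of signals and for every symmetric measure of error. Here the class is the unit ball of a symmetric quasi-norm, and the error is measured in another such quasi-norm. The power and the constant depend only on the constants in their quasi-triangle inequalities. The decoder is allowed to depend on the class. The proof determines the Gelfand widths of all these classes up to the same kind of factor. For norms, the null space of our matrix is as good, up to the factor $(1+\varepsilon)/(1-\varepsilon)$, as that of every matrix with $\varepsilon^3n/(\log 4N)^{C}$ rows. Gaussian and Bernoulli matrices are not universal in this sense: when $N/n$ exceeds an absolute constant, there is a class on which they lose a factor $n^{1/4}$, up to logarithms.

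*Keywords:* Compressed sensing; Gelfand widths; Symmetric norms; Finite fields; Deterministic construction

## 1. Introduction

Compressed sensing (CS) seeks to identify a signal from far fewer linear measurements than it has coordinates. This requires prior information, usually that the coordinates of the signal, arranged by size, decay at some rate. The measuring device is built before that rate is known, and often before the measure of error has been chosen. One would therefore like a single, explicitly described device that serves all of these purposes.

In the discrete problem, a signal $x\in\mathbb R^N$ is observed through $\Psi x$, where $\Psi$ is an $n\times N$ matrix. An arbitrary map $\Delta:\mathbb R^n\to\mathbb R^N$ may serve as decoder. Write $x_1^*\ge\dots\ge x_N^*$ for the ordered moduli of the coordinates of $x$.

For $0<\tau\le1$, a *symmetric $\tau$-norm* is a homogeneous functional, positive away from the origin, such that
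$$\|x+y\|^\tau\le\|x\|^\tau+\|y\|^\tau,\qquad \|x\|\le\|y\|\ \text{ whenever } x^*\le y^*. \tag{1.1}$$
The case $\tau=1$ gives the symmetric norms. By the Aoki–Rolewicz theorem, every symmetric quasi-norm is equivalent to a symmetric $\tau$-norm, with $\tau$ and the equivalence constant determined by its quasi-triangle constant. Thus we include the $\ell_p$, weak $\ell_p$, Lorentz and Orlicz spaces, together with their sums and intersections.

Take the unit ball of a symmetric $\tau$-norm $X$ as the class of signals, and measure error in a second symmetric $\tau$-norm $Y$. Put
$$e(\Psi;X,Y):=\sup\{\|x\|_Y:\ \Psi x=0,\ \|x\|_X\le1\},\qquad d^n(X,Y):=\inf_\Psi e(\Psi;X,Y), \tag{1.2}$$
where the infimum is over $n\times N$ matrices. The second number is the Gelfand width. The first describes the performance of $\Psi$. Indeed, minimizing $\|z\|_X$ subject to $\Psi z=\Psi x$ gives an error of at most $2^{1/\tau}e(\Psi;X,Y)$ on the class. Testing on $\pm x$ in the null space shows that every decoder has worst-case error at least $2^{1-1/\tau}e(\Psi;X,Y)$.

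The model result is that of Kashin [12] and Garnaev and Gluskin [8]:
$$d^n(\ell_1^N,\ell_2^N)\asymp\min\Big\{1,\sqrt{\log(eN/n)/n}\Big\},\qquad n<N. \tag{1.3}$$
Other pairs of $\ell_p$ spaces are treated in [7,9], and intersections of $\ell_p$ balls in [19]. The nontrivial upper bounds in this theory come mainly from random matrices.

DeVore [6] asked how closely deterministic matrices can approach the Gelfand widths of classes. His matrices, built from graphs of polynomials over finite fields, have the restricted isometry property (RIP) of [3] up to order about $\sqrt n$. This gives the rate $n^{-1/4}$ in (1.3), apart from logarithms. He also suggested that better matrices might be found by avoiding the RIP.

Explicit RIP matrices of order slightly above $\sqrt n$ were later found in [2], and of order $n^{2/3-o(1)}$ in [14], in both cases for restricted values of $N/n$. Without the RIP, expanders and extractors give sparse recovery with almost linearly many measurements, exactly or with error measured in $\ell_1$ [1,11]. For $n$ proportional to $N$, the subspaces of Guruswami, Lee and Razborov [10] come within $(\log N)^{O(\log\log\log N)}$ of (1.3).

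We answer DeVore's question, up to a power of $\log N$, for all symmetric classes at once. For $1\le n\le N/2$ we construct one matrix $\Phi$ such that
$$e(\Phi;X,Y)\le C_\tau(\log 4N)^{C/\tau}\,d^n(X,Y) \tag{1.4}$$
for every pair of symmetric $\tau$-norms (Theorem 5.1). Here $C$ is absolute and $C_\tau$ depends only on $\tau$. To prove (1.4) we must also find the widths. We obtain a formula for them, accurate to a factor of the same form. For norms there is a sharper comparison, in which the logarithmic loss is moved into the number of rows (Theorem 5.2).

The matrix $\Phi$ does more than imitate a Gaussian matrix, for which (1.4) is false by a power of $n$ (Theorem 5.3). The reason is a *local* form of the null space property. The usual property [4] bounds the $b$ largest coordinates of a null vector by the sum of all the others. For $\Phi$, only about the next $bN/n$ coordinates are needed. Our lower bound shows that, up to logarithms, no matrix can impose a stronger restriction detectable by symmetric quasi-norms.

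Several ingredients are borrowed. The construction places DeVore's matrices on the neighborhoods of the dispersers of Ta-Shma, Umans and Zuckerman [18]. Placing small matrices on the neighborhoods of a graph is the method of [10,11], and the use of polynomial matrices to estimate single coordinates is discussed in [16]. The lower bound uses a reweighting lemma from [5], random signs as in Gluskin's work on widths, and Maurey's sampling method [17]. Its iteration is similar in spirit to that of [15].

Section 2 collects some elementary facts and gives the formula for the widths. Section 3 constructs $\Phi$. Section 4 proves the lower bound for arbitrary matrices. Section 5 compares $\Phi$ with other matrices, and Section 6 contains some closing remarks.

## 2. Some simple facts about symmetric classes

Throughout, $L:=\log_2(4N)$. There are at most $L$ powers of two in $[1,N]$, and $\sum_{j\le N}1/j\le L$. The letters $c,C$ denote positive absolute constants. We write $A\lesssim B$ when $A\le C_\tau L^{C/\tau}B$.

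The *fundamental function* $\varphi_X(j)$ is the $X$-norm of a vector with $j$ ones and $N-j$ zeros. From (1.1),
$$\max_j\varphi_X(j)x_j^*\le\|x\|_X\le L^{1/\tau}\max_j\varphi_X(j)x_j^*. \tag{2.1}$$
The upper bound follows by splitting the ranks into the blocks $[k,2k)$, with $k$ a power of two. Similarly,
$$\varphi_X(j)\le\varphi_X(j')\le\lceil j'/j\rceil^{1/\tau}\varphi_X(j),\qquad j\le j'. \tag{2.2}$$

For $R\ge1$ and $1\le k\le N$, define
$$a_k(R):=\min\left\{\frac1{\varphi_X(k)},\ \min_{k\le J\le N}\sqrt{\frac R{kJ}}\ \max_{J/R\le j\le J}\frac j{\varphi_X(j)}\right\}, \tag{2.3}$$
where $j$ and $J$ are integers. Our expression for the width is
$$\omega_n(X,Y):=\max_{1\le k\le N}\varphi_Y(k)\,a_k(N/n). \tag{2.4}$$
For example, $\omega_n(\ell_p^N,\ell_2^N)=\min\{1,N^{1-1/p}n^{-1/2}\}$ for $1\le p\le2$.

**Lemma 2.1.** *If $R,R'\ge1$ and $\Lambda^{-1}\le R/R'\le\Lambda$, then $a_k(R')\ge(3\Lambda)^{-2/\tau}a_k(R)$.*

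**Proof.** Fix $J$, and let $j$ attain the maximum in (2.3) for $R$. The integer $j':=\max\{j,\lceil J/R'\rceil\}$ lies in $[J/R',J]$, and $j\le j'\le2\Lambda j$. By (2.2),
$$j'/\varphi_X(j')\ge(3\Lambda)^{-1/\tau}j/\varphi_X(j).$$
Since $\sqrt{R'}\ge\sqrt{R/\Lambda}$, the lemma follows. □

The next lemma is a form of the reweighting lemma of [5]. We include a proof.

**Lemma 2.2.** *Let $\Psi$ be an $m\times N$ matrix with $1\le m<N$, and let $\alpha>m/N$. There are a diagonal matrix $W$ and an orthogonal projection $P$ on $\mathbb R^N$ such that*

* *the diagonal entries of $W$ lie in $[0,1]$, and at most $m/\alpha$ of them differ from $1$;*
* *$P_{ii}\le\alpha$ for every $i$;*
* *$\Psi W(I-P)=0$.*

**Proof.** Suppose first that any $m$ columns of $\Psi$ are independent. For $s\in[0,\infty)^N$, put $W:=\operatorname{diag}(e^{-s_i/2})$ and
$$G(s):=\log\det(\Psi W^2\Psi^t)+\alpha\sum_i s_i.$$
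In the Cauchy–Binet expansion of the determinant, keep only the term belonging to the $m$ smallest $s_i$. This gives
$$G(s)\ge\text{const}+(\alpha-m/N)\sum_i s_i,$$
so $G$ attains its minimum.

Let $P$ be the orthogonal projection onto the row space of $\Psi W$. Then $\partial G/\partial s_i=\alpha-P_{ii}$. At the minimum, $P_{ii}\le\alpha$ for every $i$, with equality when $s_i>0$. As $P$ has trace $m$, at most $m/\alpha$ of the $s_i$ are positive.

A general $\Psi$ is a limit of matrices of this kind. Along a subsequence the corresponding $W$ and $P$ converge, and all three properties pass to the limit. □

We shall use repeatedly that such a projection satisfies
$$\|Pe_i\|_2^2=\sum_lP_{il}^2=P_{ii}\le\alpha. \tag{2.5}$$

## 3. A deterministic construction

The one deep result that we need is the following theorem from [18]. For all integers $0\le\kappa\le\nu$ there is an explicit bipartite graph with $2^\nu$ left vertices, left degree $D_0\le C\nu^{C}$, and $M\ge c\,2^\kappa D_0/\nu^{C}$ right vertices, in which every set of $2^\kappa$ left vertices has at least $M/2$ neighbors. In other words, it is a disperser whose seed length and entropy loss are both $O(\log\nu)$.

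Necessarily $M\le2^{\kappa+1}D_0$. Taking $\nu=\lceil\log_2N\rceil$ and listing the neighborhoods of the right vertices gives the following statement.

**Lemma 3.1.** *There is an absolute constant $C_1$ such that, with $D:=L^{C_1}$, the following holds. For every power of two $k\le N$, one can construct in time polynomial in $N$ a list $\mathcal V_k$ of at most $Dk$ subsets of $\{1,\dots,N\}$ such that*

* *every index belongs to at most $D$ members of the list;*
* *every set of $k$ indices meets at least $k/D$ members of the list.*

Given $1\le n\le N/2$, let $R$ be the power of two satisfying
$$512D^5L^4\,\frac Nn\le R<1024D^5L^4\,\frac Nn. \tag{3.1}$$
The matrix $\Phi$ has one group of rows for each pair of powers of two $(k,J)$ with $kR\le J\le N$.

Fix such a pair. Cut every member of $\mathcal V_k$ into *cells* of $J/k$ indices, allowing one smaller cell at the end. The total number of cells is at most
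$$Dk+DNk/J\le2DNk/J.$$
Let $p$ be the least prime with
$$p\ge8D^2L\sqrt{J/(kR)}. \tag{3.2}$$
By Bertrand's postulate, $p$ is at most twice the right side. Put $r:=\lfloor L\rfloor$. Since $p^{r+1}\ge N$, we can assign to the indices $1,\dots,N$ the first $N$ polynomials $Q_1,\dots,Q_N$ of degree at most $r$ over $\mathbb F_p$, in lexicographic order.

For each cell $V$ and each $(s,t)\in\mathbb F_p^2$, include the row that computes
$$\sum_{i\in V:\ Q_i(s)=t}x_i. \tag{3.3}$$
Thus each cell carries a copy of DeVore's matrix.

The pair $(k,J)$ contributes at most $(2DNk/J)p^2\le512D^5L^2N/R$ rows. There are at most $L^2$ pairs, so (3.1) shows that there are at most $n$ rows in all. We add zero rows to reach $n$. The construction takes time polynomial in $N$.

**Theorem 3.2 (local null space property).** *If $\Phi x=0$, then for all positive integers $k,J$ with $kR\le J\le N$,*
$$x_k^*\le\sqrt{\frac R{kJ}}\sum_{J/R<j\le J}x_j^*. \tag{3.4}$$

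**Proof.** Write $T_J:=\sum_{j\le J}x_j^*$, and suppose first that $k$ and $J$ are powers of two. Let $V$ be a cell for this pair, and let $i\in V$. Add the equations given by (3.3) over the $p$ points $(s,Q_i(s))$. The coordinate $x_i$ occurs $p$ times. Every other coordinate in $V$ occurs at most $r$ times, since distinct polynomials agree at no more than $r$ points. Hence
$$|x_i|\le\frac rp\sum_{l\in V}|x_l|. \tag{3.5}$$

Let $S$ be a set of $k$ largest coordinates of $x$. Choose $\lceil k/D\rceil$ members of $\mathcal V_k$ that meet $S$, and in each choose one cell that meets $S$. These cells cover at most $J$ indices, and they cover each at most $D$ times. Summing (3.5) over them gives
$$\frac kD\,x_k^*\le\frac rp\,D\,T_J.$$
By (3.2), $x_k^*\le\frac18\sqrt{R/(kJ)}\,T_J$.

For general $k$ and $J$, round both down to powers of two. The condition $kR\le J$ is preserved because $R$ is a power of two. We obtain
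$$x_k^*\le\frac14\sqrt{\frac R{kJ}}\,T_J. \tag{3.6}$$
Summing (3.6) over $k\le J/R$ shows that $\sum_{k\le J/R}x_k^*\le T_J/2$. So $T_J$ is at most twice the sum in (3.4), and (3.6) proves the theorem. □

The case $J=N$ already gives a deterministic form of (1.3), and of the usual CS error estimate, up to logarithms.

**Corollary 3.3.** *Every null vector of $\Phi$ satisfies $\|x\|_2\le L^Cn^{-1/2}\|x\|_1$. If $1\le k\le n/(16L^{2C})$, and $\bar x$ minimizes $\|z\|_1$ subject to $\Phi z=\Phi x$, then for every $x\in\mathbb R^N$,*
$$\|x-\bar x\|_2\le k^{-1/2}\sum_{j>k}x_j^*.$$

**Proof.** A null vector satisfies $x_j^*\le\sqrt{R/(jN)}\,\|x\|_1$ for every $j$. This follows from (3.4) when $j\le N/R$, and from $x_j^*\le\|x\|_1/j$ otherwise. Squaring and summing proves the first assertion.

The second follows by a standard argument (compare [4,13]). Put $v:=x-\bar x$, and let $S$ be a set of $k$ largest coordinates of $x$. Then $\|v\|_2\le\|v\|_1/(4\sqrt k)$, so $\|v_S\|_1\le\|v\|_1/4$. Minimality gives $\|v\|_1\le2\|v_S\|_1+2\sum_{j>k}x_j^*$. Hence $\|v\|_1\le4\sum_{j>k}x_j^*$, which gives the estimate. □

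## 4. Vectors that every null space contains

We now turn to arbitrary matrices. The aim is to complete prescribed coordinates to a null vector, using a correction whose shape is under control.

Orthogonal projection gives a correction with small Euclidean norm, but its shape depends on the matrix. We therefore replace it by a random sparse vector of the desired shape, project the error, and repeat.

**Lemma 4.1.** *Let $j$ be a positive integer, and suppose that $\|w\|_\infty\le H$ and $\|w\|_1\le jH$. The support of $w$ can be divided into at most $j$ groups $G$, each with $\|w_G\|_1\le2H$.*

**Proof.** Go through the support, and close the current group as soon as its mass reaches $H$. Every closed group has mass in $[H,2H]$. If $j$ groups have been closed, no mass remains. □

To *sample* a group $G$, choose one index $i\in G$ with probability $|w_i|/\|w_G\|_1$, and form the vector
$$v_G:=\operatorname{sign}(w_i)\,\|w_G\|_1\,e_i.$$
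Its expectation is $w_G$.

**Lemma 4.2.** *Let $P$ be an orthogonal projection on $\mathbb R^N$ with diagonal entries at most $\alpha$, where $\alpha>0$. Let $R$ be a positive integer such that*
$$\theta:=\sqrt{\alpha RL}\le1/24.$$
*Let $1\le k\le N$ and $a>0$. Suppose that $h_1\ge\dots\ge h_N\ge0$, that $h_k\ge a$, and that*
$$\max_{J/R\le j\le J}j\,h_j\ge a\sqrt{kJ/R}\qquad\text{for every integer }J\in(kR,N]. \tag{4.1}$$
*Let $u$ have at most $k$ nonzero coordinates, with $\|u\|_\infty\le a$. Then there are a vector $u'$, obtained from $u$ by changing signs, and a vector $z$ such that*
$$P(u'-z)=0,\qquad\|z\|_\infty\le a/2,$$
*and, for every symmetric $\tau$-norm,*
$$\|z\|\le6\theta\Big(\frac L{1-2^{-\tau}}\Big)^{1/\tau}\|h\|. \tag{4.2}$$

**Proof.** Put
$$\eta:=2\theta a,\qquad\rho:=\eta\sqrt{k/R},\qquad\mathcal W:=\{w:\ \|w\|_\infty\le\eta,\ \|w\|_2\le\rho\}.$$

*The first step.* Give the coordinates of $u$ independent random signs, and call the result $u'$. By (2.5),
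$$\mathbb E\|Pu'\|_2^2\le\alpha ka^2=\rho^2/(4L).$$
By (2.5) and Hoeffding's inequality, each coordinate of $Pu'$ exceeds $\eta$ in modulus with probability at most $2e^{-2RL}$. Markov's inequality and a union bound show that some choice of signs gives $w_0:=Pu'\in\mathcal W$.

*The sampling step.* We claim that for each $w\in\mathcal W$ there is a vector $v$ with the following properties:

1. $2P(w-v)\in\mathcal W$;
2. $\|v\|_\infty\le2\sqrt2\,\eta$;
3. $v$ is a sum of at most $L$ vectors, each having decreasing rearrangement at most $6\theta h$.

Order the coordinates of $w$ by decreasing modulus, and put $J_i:=\min\{2^ikR,N\}$. Divide the ranks into the blocks $[1,J_0]$, $(J_0,J_1]$, $(J_1,J_2]$, and so on. There are at most $L$ nonempty blocks. To each we attach numbers $j$ and $H$ for which Lemma 4.1 applies.

On the first block, the entries are at most $\eta$, and their total mass is at most $\rho\sqrt{kR}=k\eta$. We take $j:=k$ and $H:=\eta$.

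Consider a later nonempty block, with right endpoint $J>kR$. Its entries are at most $\rho\sqrt{2/J}$, and its mass is at most $\rho\sqrt J$. Let $j$ attain the maximum in (4.1), and take
$$H:=\frac{\rho\sqrt{2J}}j=\frac{\eta\sqrt{2kJ/R}}j.$$
Since $j\le J$, the hypotheses of Lemma 4.1 hold.

For every block we have
$$H\le\sqrt2\,\eta,\qquad jH^2\le2R\rho^2,\qquad2H\le6\theta h_j. \tag{4.3}$$
For the first block these follow from the definitions and $h_k\ge a$. For the others, the first two follow from $j\ge J/R$ and $J>kR$, and the third from (4.1).

Divide each block into groups by Lemma 4.1. Sample all groups independently, and let $v$ be the sum of the samples. The part of $v$ in one block has at most $j$ nonzero entries, each at most $2H$ in modulus. The blocks are disjoint, so (4.3) gives properties 2 and 3 for every outcome.

Independence, (2.5) and (4.3) give
$$\mathbb E\|P(w-v)\|_2^2\le\alpha\sum_G\|w_G\|_1^2\le\alpha\sum_{\text{blocks}}2jH^2\le4\theta^2\rho^2.$$
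Thus $\|P(w-v)\|_2>\rho/2$ with probability at most $1/36$.

Next fix a coordinate $i$. The variable $(Pv_G)_i$ lies in an interval of length at most $4\sqrt2\,\eta\max_{l\in G}|P_{il}|$. The groups are disjoint, so by (2.5) the squares of these lengths sum to at most $32\alpha\eta^2$. Hoeffding's inequality gives
$$\Pr\big(|(P(w-v))_i|>\eta/2\big)\le2e^{-1/(64\alpha)}\le2e^{-9L}.$$
A union bound shows that some outcome also has property 1. This proves the claim.

*Iteration.* Starting from $w_0$, apply the claim to $w_s$ to obtain $v_s$, and put $w_{s+1}:=2P(w_s-v_s)$. Every $w_s$ lies in $\mathcal W$ and in the range of $P$. Therefore $w_s=Pv_s+\frac12w_{s+1}$. It follows that
$$Pu'=w_0=Pz,\qquad z:=\sum_{s\ge0}2^{-s}v_s.$$
Property 2 gives $\|z\|_\infty\le8\sqrt2\,\theta a\le a/2$. Property 3 and (1.1) give (4.2). □

**Theorem 4.3.** *Let $1\le n\le N/2$, and let $X,Y$ be symmetric $\tau$-norms. Every $n\times N$ matrix $\Psi$ satisfies*
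$$\omega_n(X,Y)\lesssim e(\Psi;X,Y).$$

**Proof.** Apply Lemma 2.2 with $\alpha:=3n/(2N)\le3/4$. At least $N/3$ diagonal entries of $W$ equal one. Fix $k\le N$, and choose a set $S$ of $\lceil k/3\rceil$ such coordinates. Put $h_j:=1/\varphi_X(j)$. By (2.1), $\|h\|_X\le L^{1/\tau}$.

It suffices to find a null vector $y$ of $\Psi$ such that
$$\|y\|_X\lesssim1,\qquad\varphi_Y(k)\,a_k(N/n)\lesssim\|y\|_Y. \tag{4.4}$$

*Case 1: $N/n\ge864L$.* Put $R_1:=\lfloor1/(576\alpha L)\rfloor\ge1$ and $a:=a_k(R_1)$. By (2.3), the hypotheses of Lemma 4.2 hold with $R_1$ in place of $R$ and with $u:=a\mathbf 1_S$.

Let $y:=W(u'-z)$. Then $\Psi y=0$, because $P(u'-z)=0$. Since $\|u\|_X\le1$, (4.2) gives $\|y\|_X\lesssim1$. On $S$ we have $|y_i|\ge a/2$, so
$$\|y\|_Y\ge\tfrac a2\,\varphi_Y(\lceil k/3\rceil).$$
The numbers $R_1$ and $N/n$ differ by a factor of at most $CL$. Lemma 2.1 and (2.2) now give (4.4).

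*Case 2: $N/n<864L$.* Put $a:=a_k(1)$. By (2.3),
$$h_j\ge a\min\{1,\sqrt{k/j}\},\qquad1\le j\le N. \tag{4.5}$$
Give $a\mathbf 1_S$ independent random signs to obtain $u'$.

Since $\mathbb E\|Pu'\|_2^2\le\frac34a^2|S|$, we have $\|Pu'\|_2^2\le\frac78a^2|S|$ with probability at least $1/7$. By Hoeffding's inequality, $\|Pu'\|_\infty>2a\sqrt L$ with probability at most $2Ne^{-2L}<1/7$. Hence some choice of signs makes $y_0:=(I-P)u'$ satisfy
$$\|y_0\|_2\le a\sqrt k,\qquad\|y_0\|_\infty\le3a\sqrt L,\qquad y_0\cdot u'\ge a^2|S|/8.$$

Let $y:=Wy_0$, which is a null vector of $\Psi$. The first two inequalities and (4.5) give $y^*\le3\sqrt L\,h$, so $\|y\|_X\lesssim1$.

The third gives $\sum_{i\in S}|y_i|\ge a|S|/8$. Together with the second, it shows that at least $|S|/(48\sqrt L)$ coordinates of $y$ have modulus at least $a/16$. Again (4.4) follows from Lemma 2.1 and (2.2). □

## 5. Performance on symmetric classes

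In this section $\Phi$ is the matrix of Section 3, and $R$ is given by (3.1).

**Theorem 5.1.** *Let $1\le n\le N/2$ and $0<\tau\le1$. For every pair $X,Y$ of symmetric $\tau$-norms on $\mathbb R^N$,*
$$\frac{\omega_n(X,Y)}{C_\tau L^{C/\tau}}\le d^n(X,Y)\le e(\Phi;X,Y)\le C_\tau L^{C/\tau}\,\omega_n(X,Y).$$
*In particular, the single matrix $\Phi$ satisfies (1.4) for all such pairs.*

**Proof.** The first inequality is Theorem 4.3, and the second is the definition of the width.

For the third, let $\Phi x=0$ and $\|x\|_X\le1$. By (2.1), $x_j^*\le1/\varphi_X(j)$ for all $j$. We claim that $x_k^*\le L\,a_k(R)$ for every $k$. Fix $J\in[k,N]$.

If $J<kR$, then $j=k$ is admissible in the maximum in (2.3). The term belonging to $J$ is then at least $1/\varphi_X(k)\ge x_k^*$.

If $J\ge kR$, then Theorem 3.2 and $\sum_{j\le N}1/j\le L$ give
$$x_k^*\le L\sqrt{\frac R{kJ}}\max_{J/R\le j\le J}\frac j{\varphi_X(j)}.$$
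This proves the claim.

By (3.1) and Lemma 2.1, $a_k(R)\lesssim a_k(N/n)$. Applying (2.1) to $Y$ gives $\|x\|_Y\lesssim\omega_n(X,Y)$. □

By duality, when $X$ and $Y$ are norms the row space of $\Phi$ is equally close to optimal for Kolmogorov widths. It is therefore one explicit subspace that serves for all symmetric convex bodies and all symmetric norms.

If the competing matrix has somewhat fewer rows, the comparison can be made one vector at a time and with almost no loss.

**Theorem 5.2.** *Let $1\le n\le N/2$ and $0<\varepsilon<1$. Let $\Psi$ be any matrix with $N$ columns and $m\le\varepsilon^3n/L^C$ rows. For every null vector $x$ of $\Phi$ there is a null vector $y$ of $\Psi$ such that*
$$(1-\varepsilon)\|x\|\le\|y\|\le(1+\varepsilon)\|x\| \tag{5.1}$$
*for all symmetric norms simultaneously. Consequently, for all symmetric norms $X,Y$,*
$$e(\Phi;X,Y)\le\frac{1+\varepsilon}{1-\varepsilon}\,d^m(X,Y).$$

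**Proof.** We may assume $m\ge1$. Apply Lemma 2.2 to $\Psi$ with $\alpha:=2m/(\varepsilon N)$. The number $d$ of weights different from one is at most $\varepsilon N/2$. By (3.1), for a suitable absolute constant $C$ our hypothesis gives
$$\theta=\sqrt{\alpha RL}\le\frac\varepsilon{24L^3}.$$

Replace the $d$ smallest coordinates of $x$ by zero. Permute the result so that it vanishes wherever $W_{ii}\ne1$, and call this vector $u$. For every symmetric norm,
$$(1-\varepsilon/2)\|x\|\le\|u\|\le\|x\|. \tag{5.2}$$
To see the lower bound, delete instead a uniformly random set of $d$ coordinates of $x$. Every outcome has norm at most $\|u\|$, and the average outcome is $(1-d/N)x$.

Write $u=\sum_ku^{(k)}$, where $k$ runs over the powers of two and $u^{(k)}$ contains the coordinates of ranks $[k,2k)$. Apply Lemma 4.2 to each nonzero $u^{(k)}$, with $a:=x_k^*$ and $h:=Lx^*$. Condition (4.1) follows from Theorem 3.2, since
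$$\sum_{J/R<j\le J}x_j^*\le L\max_{J/R\le j\le J}j\,x_j^*.$$

Adding the results gives a vector $u'$, obtained from $u$ by changing signs, and a vector $z$ with $P(u'-z)=0$. By (4.2) with $\tau=1$,
$$\|z\|\le L\cdot12\theta L\,\|h\|=12\theta L^3\|x\|\le\tfrac\varepsilon2\|x\|$$
for every symmetric norm.

The vector $y:=W(u'-z)=u'-Wz$ lies in the null space of $\Psi$. It satisfies (5.1), by (5.2) and $\|Wz\|\le\|z\|$. The last assertion follows by using (5.1) for both $X$ and $Y$. □

Finally, we show that the standard random matrices do not satisfy (1.4). Let $X_m$ be the norm $\sum_{j\le m}x_j^*$. Its unit ball is the convex hull of the $\ell_1$ unit ball and the cube $[-1/m,1/m]^N$. It models a compressible signal accompanied by a weak background in every coordinate.

**Theorem 5.3.** *Let $N\ge Cn$ and $m:=\lceil N/\sqrt n\,\rceil$. Then*
$$e(\Phi;X_m,\ell_\infty^N)\le L^Cn^{-1/4}.$$
*If $\Psi$ is an $n\times N$ matrix with independent standard Gaussian entries, or with independent symmetric $\pm1$ entries, then with probability at least $1-C/N$,*
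$$e(\Psi;X_m,\ell_\infty^N)\ge c/L.$$

**Proof.** Here $\varphi_{X_m}(j)=\min\{j,m\}$. For $k\le m$, choosing $J=m$ in (2.3) gives
$$a_k(N/n)\le\sqrt{N/(nm)}\le n^{-1/4}.$$
For $k>m$ we have $a_k(N/n)\le1/m\le n^{-1/2}$. The first assertion follows from Theorem 5.1.

Write $\Psi=[g,A]$, where $g$ is the first column. By standard estimates [20, Chapters 3 and 4], with probability at least $1-C/N$ the least eigenvalue of $AA^t$ is at least $cN$ and every column $A_j$ has Euclidean norm at most $C\sqrt{nL}$. Condition on such an $A$.

The vector $x:=(1,-A^t(AA^t)^{-1}g)$ lies in the null space of $\Psi$. Each coordinate after the first is the inner product of $g$ with a fixed vector of norm at most $C\sqrt{nL}/N$. Since $g$ is subgaussian and independent of $A$, all these coordinates are at most $CL\sqrt n/N$ in modulus with probability at least $1-C/N$. Then $\|x\|_{X_m}\le CL$, whereas $\|x\|_\infty\ge1$. □

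When $N$ is bounded by a fixed power of $n$, these random matrices are thus worse than $\Phi$ on this class by a factor $n^{1/4-o(1)}$, whatever decoder is used.

## 6. Concluding remarks

For symmetric classes and worst-case error, deterministic sampling loses at most a power of $\log N$, and the matrix need not be adapted to the class.

Our results leave several things open. We have not tried to make the power of $\log N$ small, and it inherits the degree of the dispersers in [18]. In particular, we do not obtain (1.3) deterministically up to an absolute constant. The formula (2.4) cannot itself be accurate to a constant, since it misses the logarithm in (1.3). We do not know whether any single matrix, explicit or not, can be within an absolute constant of the width for all pairs of symmetric norms.

The decoder in Theorem 5.1 depends on the class, and for quasi-norms we make no claim about its computational cost. We also make no claim that $\Phi$ has the RIP. Its good performance is proved directly from its null space, which is the route suggested in [6].

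Finally, $\Phi$ is not circulant. It would be interesting to know whether the local null space property (3.4) can be obtained with the circulant structure considered in [6].
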